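# Third Order Solutions for the Optimal Linear Discriminant Without Concavity

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose the error of a linear discriminant is a given, efficiently approximable function of its variances and third moments. If the features fall into independent groups of bounded size, we find a discriminant whose error is at most $2^{-L}$ above the least error among those of norm at most $2^L$. The time is polynomial in $L$ and the length of the data, and no concavity is assumed. The same task is NP-hard for features with a fixed range of dependence. It is also NP-hard for independent features once fourth moments are admitted.

## Contents

I. Introduction
II. Necessary Conditions Without Concavity
III. Some Remarks on the Roots of Polynomials
IV. Third Order Solution for Grouped Features
V. Dependent Features and Fourth Order Solutions
Footnotes
References

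## I. Introduction

Let $X_1,X_2$ be the random feature vectors in $R^d$ under two hypotheses with prior probabilities $\alpha$ and $1-\alpha$. Let $\delta\neq0$ be the difference of their means. A linear discriminant $a\cdot x$ is normalized by $\delta\cdot a=1$. Write

$$v(a)=(w_1,s_1,w_2,s_2)$$

for its variances and third central moments under the two hypotheses.

Jones (1) assumes that the laws of $a\cdot X_1$ and $a\cdot X_2$ lie in a location family parametrized by moments. The error of the best threshold rule is then a function $E$ of those moments.

**Def. 1** The data of the *third order problem* are an integer $L\ge1$, the vector $\delta$, and the second and third central moments of $X_1,X_2$. They are rational, and both covariance matrices are positive definite. A *solution* is a rational $a$ with $\delta\cdot a=1$ and

$$E(v(a))\le E(v(a'))+2^{-L}\qquad\text{whenever }\delta\cdot a'=1,\ |a'|\le2^L .$$

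The *fourth order problem* also admits fourth moments. *Polynomial time* means time polynomial in $L$ and the bit length of the data.

Jones shows that an optimal discriminant is a critical point of a weighted sum of the moments. At third order this sum is a cubic, with as many as $2^{d-1}$ critical points. If $E$ is strictly concave the relevant one is a strict local minimum, and a cubic has at most one of those. He solves for it explicitly, under some restrictions, when mixed moments vanish. However, he verifies concavity only at second order, for normal laws, in certain regions of the parameters.

We ask whether the exponential search can be avoided when concavity is dropped. The answer depends on the following condition.

**Def. 2** The features are *$b$-grouped* if we are given a partition of them into groups $G_0,G_1,\dots,G_n$ such that, under each hypothesis:

- the second and third central moments involving two different groups vanish;
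- each of $G_1,\dots,G_n$ has at most $b$ members;
- the third central moments within $G_0$ vanish.

The group $G_0$ may have any size and any covariance. Independent groups of bounded size, together with one independent normal group, give an example. The explicit solution in (1) concerns $b=1$ with $G_0$ empty.

For fixed $b$, and any $E$ satisfying the computability condition of Def. 4, we solve the third order problem for $b$-grouped features in polynomial time. This follows from a general algorithm for a fixed number of cubic constraints that separate into small blocks. Unless P = NP, groups cannot be replaced by a bounded range of dependence, and third order cannot be replaced by fourth. These hardness results concern high accuracy (see Footnote 1).

The second order problem for normal laws was reduced to one parameter by Anderson and Bahadur (2). A fixed number of *quadratic* constraints can be handled in polynomial time by the work of Barvinok (3), Grigoriev and Pasechnik (4), and Bienstock (5). For a single cubic, Ahmadi and Zhang (6) find a local minimum by semidefinite programming, while Nesterov (7) shows that global optimization over a sphere is NP-hard. Our algorithm extends the theorem of (5) to cubic blocks. To our knowledge this is new even for blocks of one variable.

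Section II shows that only boundedly many groups need to depart from Jones's local minimum. Section III approximates those local minima by rational functions, IV gives the algorithm, and V proves hardness.

Throughout, a *formula* is a first order formula over the reals, with rational polynomials written out in full. We use the following facts from (8).

**(R)** If the number of variables is bounded, one can in polynomial time eliminate quantifiers from a formula, decide whether it has a solution, and produce an algebraic solution. One can also list all sign conditions realized by a given set of polynomials. If the number and degrees of the polynomials are bounded, they remain bounded after elimination.

## II. Necessary Conditions Without Concavity

We first check that strict local minima can miss the optimum. Let $\varphi$ denote a centered normal density with the indicated variance, and let $\Phi$ be the standard normal distribution function.

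**Example** For $d\ge2$ and small $\varepsilon>0$, the function $\varphi_I-\varepsilon\sum_i\partial_i^3\varphi_{I/2}$ is the density of a random vector $Y$. Let $\alpha=\frac12$, $X_1\sim N(0,\sigma^2I)$ and $X_2=(1,\dots,1)+\sigma Y$. These features are 1-grouped. Taking Fourier transforms shows that every discriminant has, under each hypothesis, a density of the form

$$\varphi_w-\tfrac s6\,\varphi_{w/2}'''\tag{A}$$

up to translation. Thus the assumption of (1) holds exactly. For $u=a/|a|$ and $S=\sum u_i^3$, the error is

$$\tfrac12\inf_t\Big[1-\Phi\big(t+\sigma^{-1}\textstyle\sum u_i\big)+\Phi(t)-\varepsilon S\,\varphi_{1/2}''(t)\Big].$$

For $S>0$ this tends to $\frac12-cS$ as $\sigma\to\infty$, where $c>0$ does not depend on $u$. A single feature has $S=1$, and equal weights have $S=d^{-1/2}$.

Every weighted sum of the moments is a symmetric cubic on the hyperplane $\sum a_i=1$. Its strict local minimum, being unique, can only be at equal weights. In the limit it therefore achieves only the fraction $d^{-1/2}$ of the advantage over guessing that a single feature achieves.

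We now pass to a general setting. Fix $m$ and $b$. Write $x\in R^d$ as $(x_0,x_1,\dots,x_n)$, where $x_i\in R^{b_i}$ and $b_i\le b$ for $i\ge1$. The dimension $b_0$ is unrestricted. Consider maps $F:R^d\to R^m$ with rational coefficients of the form

$$F(x)=F_0(x_0)+\sum_{i=1}^nF_i(x_i),\qquad \deg F_0\le2,\quad\deg F_i\le3.\tag{B}$$

Given $\tau=(0,\tau_1,\dots,\tau_n)\in R^d$ and $\beta\in R^m$, put

$$g_i(\beta;x_i)=\tfrac12|x_i-\tau_i|^2+\beta\cdot F_i(x_i),\qquad 0\le i\le n .$$

The Hessian of $g_0$ has the form $H(\beta)=I+\sum_j\beta_jA_j$.

**Def. 3** The pair $(F,\tau)$ is *regular* if, for every $\beta\in R^m$,

(a) $H(\beta)$ has nullity at most $m$;

(b) at most $m$ of $g_1,\dots,g_n$ have a critical point with singular Hessian.

Let $D_j=\mathrm{diag}(1^j,2^j,\dots,b_0^j)$. Define $F^t$ by adding $\frac t2x_0^TD_jx_0$ to the $j$-th component of $F$. A diagonal perturbation of this kind is used in (4).

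**Lemma 1** One can find in polynomial time an integer vector $\tau$ satisfying (b). Given a rational $t_0>0$, one can then find in polynomial time a rational $t\in(0,t_0]$ such that $(F^t,\tau)$ is regular.

**Proof** For a set $S\subset\{1,\dots,n\}$ of size $m+1$, let $B_S$ consist of the $(\tau_i)_{i\in S}$ for which some $\beta$ gives every $g_i$, $i\in S$, a degenerate critical point.

For fixed $\beta$, this says that each $\tau_i$ is a critical value of the map $x_i\mapsto x_i+\nabla(\beta\cdot F_i)(x_i)$. By Sard's theorem these values form a semialgebraic set of dimension at most $b_i-1$. Hence

$$\dim B_S\le m+\sum_{i\in S}(b_i-1)<\sum_{i\in S}b_i .$$

Use (R) to describe $B_S$ without quantifiers, and let $P_S$ be the product of the nonzero polynomials that occur. Since $B_S$ has no interior, $P_S$ vanishes on it.

Now fix the coordinates of $\tau$ one at a time, each time taking the least nonnegative integer that leaves every $P_S$ a nonzero polynomial. Only polynomially many integers are excluded at each step. This gives (b), which does not involve $t$.

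For (a) we may assume $b_0>m$. Let $Z$ be the set of complex $\lambda$ for which some nonzero $(\beta_0,\dots,\beta_m)\in C^{m+1}$ gives

$$\beta_0I+\sum_{j=1}^m\beta_j(D_j+\lambda A_j)$$

nullity greater than $m$. Since projective space is complete, $Z$ is Zariski closed. It omits $0$, because a nonzero polynomial of degree at most $m$ has at most $m$ roots. Thus $Z$ is finite, and (a) holds for $F^t$ whenever $1/t\notin Z$.

A real $t$ violates (a) exactly when, for some real $\beta$, the lowest $m+1$ coefficients of the characteristic polynomial of $I+\sum\beta_j(A_j+tD_j)$ vanish. By (R) this finite set has a description of polynomial size, and hence polynomially many points. Test $t_0,t_0/2,t_0/3,\dots$ in turn. ∎

For $i\ge1$, let $\sigma_i(\beta)$ be the critical point of $g_i(\beta;\cdot)$ with positive definite Hessian, when one exists. It is unique by Lemma 3 of (1): two such points would give a cubic on a line two strict local minima.

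Let $S\subset\{1,\dots,n\}$ have at most $2m$ elements, and let $T$ be a set of at most $m$ coordinates of $x_0$. Take as parameters

$$u=\big(\beta,\ (x_i)_{i\in S},\ \text{the coordinates in }T\big).$$

There are at most $2m(b+1)$ of these. Complete them to a point $\xi_{S,T}(u)\in R^d$ as follows:

- for $i\ge1$ outside $S$, set $x_i=\sigma_i(\beta)$;
- find the remaining coordinates of $x_0$ by setting the corresponding partial derivatives of $g_0$ equal to zero.

The map $\xi_{S,T}$ is defined where these $\sigma_i(\beta)$ exist and the principal submatrix of $H(\beta)$ complementary to $T$ is nonsingular. There are polynomially many such maps.

**Theorem 1** Let $(F,\tau)$ be regular. For every $x^\circ\in R^d$ and $\eta>0$, some $\xi_{S,T}$ takes a value $x$ with

$$|x-\tau|\le|x^\circ-\tau|,\qquad|F(x)-F(x^\circ)|\le\eta .$$

**Proof** Let $x$ minimize the coercive function

$$\tfrac12|x-\tau|^2+\tfrac K2|F(x)-F(x^\circ)|^2 .$$

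Comparison with $x^\circ$ gives both inequalities when $K$ is large. Put $\beta=K(F(x)-F(x^\circ))$. The first order condition says that each $x_i$ is a critical point of $g_i(\beta;\cdot)$. The second order condition says that

$$\mathrm{diag}(\nabla^2g_0,\dots,\nabla^2g_n)+K\,F'(x)^TF'(x)$$

is positive semidefinite.

The block diagonal term is therefore nonnegative on the kernel of $F'(x)$, which has codimension at most $m$. So at most $m$ blocks have a negative eigenvalue. By (b), at most $m$ of the blocks with $i\ge1$ are singular. Let $S$ collect the indices $i\ge1$ of both kinds. For all other $i\ge1$ we have $x_i=\sigma_i(\beta)$.

Finally, a symmetric matrix of rank $r$ has a nonsingular principal submatrix of order $r$. Hence (a) supplies $T$. ∎

For $b=1$, the point $\sigma_i(\beta)$ is the branch of the quadratic formula chosen in Theorem 3 of (1). That choice remains correct, without concavity, in all but a bounded number of coordinates.

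## III. Some Remarks on the Roots of Polynomials

Theorem 1 leaves a bounded number of parameters, but (R) does not yet apply. A sum of $n$ algebraic functions may have degree exponential in $n$. A sum of rational functions has degree at most the sum of their degrees, so we approximate by rational functions.

Vigneron (9) optimizes sums of nonnegative algebraic functions in time polynomial in $1/\varepsilon$, whereas we need $\log(1/\varepsilon)$. The next lemma is in the spirit of Renegar's bound (10) on the arithmetic cost of root finding. Its proof uses a discrete form of the contour integral for the sum of the roots in a disc.

**Lemma 2** Fix $D\ge1$. Given $L$, one can compute in polynomial time a list of quotients of rational polynomials in $c=(c_0,\dots,c_D)$ with the following property. Suppose $c$ is real, $c_D\ne0$, and $z$ is a real root of $\sum c_jz^j$ with $|z|\le2^L$. Then some member of the list has nonzero denominator at $c$ and value within $2^{-L}$ of $z$.

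**Proof** Let $z_1,\dots,z_D$ be the complex roots, with multiplicity. Call a power of two $\rho$ *clear* if no root satisfies $\rho/4<|z_j-z|<4\rho$. Each root excludes at most four powers of two, so any $4D+1$ consecutive powers include a clear one.

The *cluster* of a clear $\rho$ consists of the roots within $\rho/4$ of $z$. Let $\nu$ be their number and $r$ their greatest distance from $z$. With $N=2L+5D+5$, define

$$R_{\rho,\nu}(y)=y+\frac\rho\nu\sum_{j=1}^D\frac{\zeta_j}{1+\zeta_j^N},\qquad\zeta_j=\frac{z_j-y}\rho .$$

By symmetry in the roots, this is a quotient of polynomials in $(y,c)$ of degree $O(N)$, with denominator $c_D^N\prod_j(1+\zeta_j^N)$. It can be computed from the companion matrix, and it is real for real $y$.

Suppose $\rho\le2^{L+4D+2}$ is clear and $|y-z|\le\rho/4$. In the cluster, $|\zeta_j|\le\frac12$, and the $j$-th summand is within $2^{-N}$ of $\zeta_j$. Outside it, $|\zeta_j|\ge2$, and the summand has modulus at most $2^{2-N}$. Thus the denominator is nonzero, and $R_{\rho,\nu}(y)$ is within $D\rho\,2^{2-N}\le2^{-L-1}$ of the mean of the cluster. Consequently

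$$|R_{\rho,\nu}(y)-z|\le r+2^{-L-1}.$$

Start with $y=0$ and a clear $\rho$ in $[2^{L+2},2^{L+4D+2}]$. If $r\le2^{-L-1}$, then $R_{\rho,\nu}(y)$ is the required approximation.

Otherwise choose a clear $\rho'$ in $(2^{-4D-1}r,\,r]$. Its cluster is strictly smaller, and $|R_{\rho,\nu}(y)-z|\le2r\le2^{4D+2}\rho'$. So for some integer $\ell$ with $|\ell|\le2^{4D+4}$, the point

$$y'=R_{\rho,\nu}(y)+\ell\rho'/4$$

is within $\rho'/4$ of $z$. Repeat with $y'$ and $\rho'$.

The process stops in at most $D$ rounds, and every radius lies between $2^{-L-4D-2}$ and $2^{L+4D+2}$. There are thus $O(L^D)$ possible sequences of choices $(\rho,\nu,\ell)$. For each sequence, compose the quotients and clear denominators. The results have polynomial degree and coefficient length, and they form the list. ∎

**Lemma 3** Let $f_1,\dots,f_q$ be real functions on subsets of $R^p$. Suppose their graphs are given by formulas in which the number of variables, the number of polynomials and the degrees are bounded.

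Given $L$, one can compute in polynomial time a list of tuples $(r_1,\dots,r_q)$ of quotients of polynomials with the following property. At any $u$ where all the $f_i$ are defined and $|f_i(u)|\le2^L$, some tuple has nonzero denominators and satisfies $|r_i(u)-f_i(u)|\le2^{-L}$ for every $i$.

**Proof** Describe the graph of $f_i$ without quantifiers, by polynomials $P(u,z)$ of bounded degree. The value $f_i(u)$ is a root of some $P(u,\cdot)$ that is not identically zero. Otherwise all signs would be locally constant in $z$, and the graph would contain a vertical segment.

For each $P$ and each possible degree $D\ge1$ in $z$, substitute the first $D+1$ coefficients of $P$ into the list of Lemma 2. This gives polynomially many candidates for $r_i$. Call a candidate *good* at $u$ if its denominator is nonzero there and its value is within $2^{-L}$ of $f_i(u)$. At each $u$ under consideration, every $i$ has a good candidate.

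By (R), describe without quantifiers the set where each candidate is good. Then list the sign conditions realized by all the resulting polynomials together. There are polynomially many, and each determines which candidates are good. For each sign condition, output the first good candidate for every $i$, provided these exist. ∎

## IV. Third Order Solution for Grouped Features

**Theorem 2** Fix $m$ and $b$. Suppose we are given a map $F$ of the form (B), a set $Y\subset R^m$ described by a quantifier-free formula, and an integer $L\ge1$. In deterministic polynomial time one can do one of the following:

- find a rational $x$ with $\mathrm{dist}(F(x),Y)\le2^{-L}$;
- report correctly that no $x$ with $|x|\le2^L$ has $F(x)\in Y$.

**Proof** Put $\varepsilon=2^{-L}$. Compute $\tau$ by Lemma 1, and choose an integer $M\ge2^L+2|\tau|+2$ of polynomial length. Let $\Lambda\ge1$ be a Lipschitz constant for $F$ on the ball of radius $M$, also of polynomial length. Choose $t$ by Lemma 1, so small that $|F^t-F|\le\varepsilon/16$ on this ball.

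Let $|x^\circ|\le2^L$. Apply Theorem 1 to $F^t$ with $\eta=\varepsilon/16$. It gives a point $x=\xi_{S,T}(u)$ with

$$|x|\le M-2,\qquad|F(x)-F(x^\circ)|\le\varepsilon/4 .$$

By Cramer's rule, the coordinates of $x_0$ are quotients of polynomials in $u$, computable in polynomial time. The graph of $\sigma_i$ is defined by the vanishing of a gradient and the positivity of $b_i$ minors. Hence Lemma 3 applies to the coordinates of the $\sigma_i$, $i\notin S$. Use it with a precision $L'$ such that $2^{L'}\ge M$ and $d\,2^{-L'}\le\varepsilon/(4\Lambda)$.

Doing this for all $S,T$ produces polynomially many rational maps $\tilde\xi$, each in boundedly many variables. Whenever $|x^\circ|\le2^L$, one of them has nonzero denominators at some $u$ and satisfies

$$|\tilde\xi(u)|\le M-1,\qquad|F(\tilde\xi(u))-y|\le\varepsilon/2\tag{C}$$

with $y=F(x^\circ)$.

For each $\tilde\xi$, ask whether (C) holds for some $y\in Y$ and some $u$ at which the denominators are nonzero. After clearing denominators, this is a formula of polynomial size in boundedly many variables, so (R) decides it.

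If every answer is negative, the report is correct. Otherwise (R) gives an algebraic solution $u$. Approximate each coordinate of $\tilde\xi(u)$ within $\varepsilon/(2d\Lambda)$ by bisection, using (R) again. The resulting rational $x$ has $|F(x)-y|\le\varepsilon$. ∎

For $n=0$, bisection on an objective recovers the main theorem of (5). The algorithm of (4) for that case is exact. Exactness for cubic blocks meets a known obstacle (see Footnote 2).

For $M\ge2$, let $V_M$ be the box $2^{-M}\le w_1,w_2\le2^M$, $|s_1|,|s_2|\le2^M$.

**Def. 4** A function $E$, defined for $w_1,w_2>0$ and all real $s_1,s_2$, is *tame* if there is a constant $C$ such that:

- on $V_M$, both $|E|$ and the Lipschitz constant of $E$ are at most $2^{M^C}$;
- in time polynomial in $M$, one can write a formula with at most $C$ variables defining a function $\tilde E$ with $|E-\tilde E|\le2^{-M}$ on $V_M$.

Rational polynomials are tame. For rational $\alpha$, so are the error formulas of the family (A) and of the Gram–Charlier expansion $\varphi_w-\frac s6\varphi_w'''$, read for all $s$.

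Indeed, for a fixed threshold their derivatives on $V_M$ are at most $2^{O(M)}$, uniformly in the threshold. To obtain $\tilde E$, replace $\Phi$ and the correction term by Taylor polynomials on an interval of length $O(M)$, and by constants outside it. Square roots and the infimum over thresholds need only a few quantified variables.

**Corollary 1** For fixed $b$ and any fixed tame $E$, the third order problem for $b$-grouped features can be solved in polynomial time.

**Proof** The map $F(a)=(\delta\cdot a,\ v(a),\ |a|^2)$ has the form (B) with $m=6$. We may assume that some $a'$ is admissible in Def. 1.

The covariance matrices are positive definite. So we can choose a polynomially bounded $M\ge L+2$ such that $v(a)\in V_M$ whenever $\delta\cdot a=1$ and $|a|\le2^{L+2}$. Put

$$Y_e=\{(1,v,r):\ v\in V_M,\ r\le4^L,\ \tilde E(v)\le e\}.$$

Eliminate quantifiers, apply Theorem 2 to $Y_e$ with a precision $L'\ge L$, and bisect on $e$. We reach values $e_-<e_+\le e_-+2^{-M}$, with a negative report at $e_-$ and a point $a$ at $e_+$.

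The report shows that $E(v(a'))>e_--2^{-M}$ for every admissible $a'$. For a sufficiently large but polynomially bounded $L'$, the Lipschitz bound shows that $\hat a=a/(\delta\cdot a)$ satisfies $E(v(\hat a))\le e_++2\cdot2^{-M}$. Its excess error is therefore at most $4\cdot2^{-M}\le2^{-L}$. ∎

## V. Dependent Features and Fourth Order Solutions

Let $\kappa_1$ be the fourth cumulant of $a\cdot X_1$. We use the two fixed criteria

$$E_3=(w_1-1)^2+(w_2-1)^2+s_1,\qquad E_4=(w_1-1)^2-2s_1+\kappa_1 .$$

Lemma 4 below shows that, near the normal moments, both arise as error functions.

**Theorem 3** If either of the following problems can be solved in polynomial time, then P = NP.

(a) The third order problem for $E_3$, with uncorrelated features whose mixed third central moments vanish whenever two of the indices differ by more than 8.

(b) The fourth order problem for $E_4$, with independent features.

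The instances in (a) come from features with range of dependence 8 (see Footnote 3). Del Pia and Khajavirad (11) prove strong NP-hardness for quartics on a path, constrained to a box. Here the moments have degree at most three, and there is no constraint on individual coordinates. The idea of encoding a hard problem in a sparse polynomial on the unit circle is due to Plaisted (12).

**Proof of (a)** We reduce from the NP-complete problem of deciding whether positive integers $n_1,\dots,n_r$ admit signs with $\sum\pm n_i=0$.

*Step 1: a trigonometric polynomial.* Put $W=\sum n_i$ and $B=16W$. Define $h=A^2+Z$, where

$$A(\theta)=\Big|\sum n_i\cos B^i\theta\Big|,\qquad Z(\theta)=\sum n_i\sin^2B^i\theta .$$

If $\epsilon_i=\pm1$ is the sign of $\cos B^i\theta$, then $A$ is within $Z$ of $|\sum\epsilon_in_i|$. When no solution exists, this gives $A+Z\ge1$, and so $h\ge A^2+1-A\ge\frac34$.

When $\epsilon$ is a solution, take $\theta=\pi\sum_{\epsilon_i=-1}B^{-i}$. Modulo $2\pi$, the angle $B^i\theta$ is within $\pi/(B-1)$ of $0$ or $\pi$, according to $\epsilon_i$. Then $A\le Z<\frac1{20}$, and so $h<\frac18$.

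Expand $h=h_0+\sum_\nu h_\nu\cos e_\nu\theta$. There are polynomially many positive integers $e_\nu$, each of polynomial length.

*Step 2: a cubic that generates the frequencies.* Take complex variables $z_0,\dots,z_N$ and a recursion $z_j=\mu_j(z)$, $j\ge1$, of the following kind. For even $j$ let $\mu_j=z_{j-2}$, so that these positions carry copies of $z_0$. For odd $j$ let $\mu_j$ be one of $z_{j-1}$, $z_{j-2}^2$, $z_{j-2}z_{j-1}$, with $\mu_1=z_0$.

The recursion gives $z_j=z_0^{p_j}$ for certain integers $p_j$. By binary exponentiation we can arrange, with $N$ polynomial, that each $e_\nu$ equals some $p_{j(\nu)}$. Put

$$\ell(z)=h_0+\sum_\nu h_\nu\,\mathrm{Re}\,z_{j(\nu)},$$

$$f_0(z)=\sum_{j=1}^N\eta^j\big(|z_j|^2-2\,\mathrm{Re}\,\bar z_j\mu_j\big),\qquad f_1=f_0+\eta^{N+1}\ell,$$

$$\Omega=\Big\{z:\ |z_0|=1,\ \sum_{j\ge1}|z_j|^2\le4N\Big\}.$$

Let $M\ge1$ bound both $|\ell|$ and $\sum_j\big||z_j|^2-2\,\mathrm{Re}\,\bar z_j\mu_j\big|$ on $\Omega$. Write $\rho=\sqrt{4M\eta}$. Choose a rational $\eta>0$ of polynomial length such that $4^N\rho\,(1+\sum|h_\nu|)\le\frac18$.

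We claim that every minimizer $z$ of $f_0$ or $f_1$ on $\Omega$ satisfies

$$|z_j-z_0^{p_j}|\le4^j\rho\qquad\text{for all }j.$$

Note that if two numbers are within $\varepsilon\le1$ of points on the unit circle, their product is within $3\varepsilon$ of the product of those points.

Assume the claim below the index $j\ge1$. Let $z'$ agree with $z$ below $j$ and follow the recursion from $j$ onward. By the observation just made, every $|z_i'|\le2$, so $z'\in\Omega$. The $j$-th term of $f_0$ is $\eta^j(|z_j-\mu_j|^2-|\mu_j|^2)$. Comparing $z$ with $z'$ therefore gives

$$\eta^j|z_j-\mu_j(z)|^2\le2M\eta^{j+1}+2M\eta^{N+1}\le\eta^j\rho^2 .$$

Hence $|z_j-z_0^{p_j}|\le3\cdot4^{j-1}\rho+\rho\le4^j\rho$, which proves the claim.

It follows that any such minimizer, with $z_0=e^{i\theta}$, has $|\ell(z)-h(\theta)|\le\frac18$. Both $f_0$ and $\Omega$ are invariant under $z_j\mapsto e^{ip_j\theta}z_j$, so $f_0$ has minimizers with every value of $\theta$. Evaluating $f_1$ at these, and at its own minimizer, yields

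$$\Big|\eta^{-N-1}\big(\min_\Omega f_1-\min_\Omega f_0\big)-\min h\Big|\le\tfrac18 .$$

By Step 1, knowing each of the two minima within $\eta^{N+1}/16$ decides the instance.

*Step 3: the moments.* Let $f$ be $f_0$ or $f_1$. Take $a=(y_j,\mathrm{Re}\,z_j,\mathrm{Im}\,z_j)_{j=0}^N$ with new real variables $y_j$, and set $\delta\cdot a=\sum y_j/(N+1)$.

Turn $f$ into a cubic form $G(a)$ by multiplying each monomial by a power of $y_j$. Here $j$ is the largest index in the monomial, or $0$ for the constant term. Every monomial of $G$ then involves at most nine consecutive coordinates.

For rational $K\ge1$ and $\omega>0$, put

$$q=K\sum y_j^2+\sum_{j\ge0}|z_j|^2,\qquad q_0=K(N+1)+4N+1,$$

$$w_1=\frac q{q_0},\qquad w_2=\frac{q+|z_0|^2}{q_0+1},\qquad s_1=\omega G,\qquad s_2=0 .$$

On the hyperplane $\delta\cdot a=1$, the equations $w_1=w_2=1$ are equivalent to

$$|z_0|^2=1,\qquad K\sum(y_j-1)^2+\sum_{j\ge1}|z_j|^2=4N.\tag{D}$$

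Below, $C$ and $C_K$ denote computable bounds that do not depend on $\omega$. The length of $C$ is polynomial in the instance, and that of $C_K$ is polynomial in the instance and $\log K$.

Every $z\in\Omega$ extends to a solution of (D) on the hyperplane, and then $|y_j-1|\le\sqrt{4N/K}$. Thus

$$\min E_3\le\omega\big(\min_\Omega f+CK^{-1/2}\big).$$

For $|a|^2\ge2q_0$ we have $E_3\ge|a|^4/(4q_0^2)-\omega C|a|^3$. So if $\omega\le1/C_K$, a minimizer has $|a|^2\le2q_0$. It follows that $(w_1-1)^2+(w_2-1)^2\le C_K\omega$ there, and so (D) holds up to $C_K\sqrt\omega$.

For small $\omega$, its $z$ is therefore within $C_K\sqrt\omega$ of $\Omega$, and $|y_j-1|\le\sqrt{(4N+1)/K}$. Together with the upper bound, this gives

$$\big|\omega^{-1}\min E_3-\min_\Omega f\big|\le CK^{-1/2}+C_K\sqrt\omega .$$

Choose $K$ and then $\omega$, both of polynomial length, to make the right side at most $\eta^{N+1}/32$. Choose $L$ with $4^L\ge2q_0$ and $2^{-L}\le\omega\eta^{N+1}/32$. Solutions of the two third order problems now give the two minima to the required accuracy. ∎

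**Proof of (b)** We reduce from the NP-complete problem of deciding whether some subset of the positive integers $n_1,\dots,n_d\le n$ sums to $n$. Put $\pi_i=n_i/n$, and take a rational $0<\omega\le(dn)^{-4}$ of polynomial length.

Under hypothesis 1, let the $i$-th feature be $\pi_i^{-1}$ times a Poisson variable of mean $\omega\pi_i$, plus an independent normal variable of variance $(1-\omega)/\pi_i$. Its cumulants of orders 2, 3, 4 are $1/\pi_i$, $\omega/\pi_i^2$, $\omega/\pi_i^3$. Under hypothesis 2, add 1 to each feature. The normalization is then $\sum a_i=1$, and

$$E_4=(w_1-1)^2-\omega w_1+\omega P(a),\qquad P(a)=\sum\frac{a_i^2(a_i-\pi_i)^2}{\pi_i^3}.$$

A suitable subset gives a point with $a_i\in\{0,\pi_i\}$, $w_1=1$ and $E_4=-\omega$.

If there is no such subset, round each $a_i$ to the nearer of $0$ and $\pi_i$. The sum changes by at least $1/n$, so some $a_i$ is at least $1/(dn)$ from both. Hence $P\ge\omega$, and $E_4\ge-\omega+\frac34\omega^2$ everywhere on the hyperplane. Taking $2^{-L}\le\omega^2/2$ separates the two cases. ∎

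**Lemma 4** Let $v^\circ$ be the vector of central moments of orders $2,\dots,k$ of the standard normal law. Let $\Psi_1,\Psi_2$ be smooth functions vanishing at $v^\circ$. There is a location family of smooth densities, parametrized by the moments in a neighborhood of $v^\circ$, whose error function for $\alpha=\frac12$ is

$$E(v,v')=\Phi(-\tfrac12)+\tfrac12\big(\Psi_1(v)+\Psi_2(v')\big).$$

**Proof** Adding a smooth compactly supported $\psi$ to a distribution function changes its $i$-th moment about zero by $\int t^i\psi'\,dt$. For $1\le i\le k$, these functionals are linearly independent on functions supported in $[2,3]$.

We may therefore choose $\psi_2,\dots,\psi_k$, supported there, so that $\psi_j$ changes the $j$-th moment by one and leaves the others fixed. We may also choose compactly supported $\chi_\pm$ that change none of these moments, equal $1$ near $\pm\frac12$, and equal $0$ near $\mp\frac12$. For $v$ near $v^\circ$,

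$$\Phi_v=\Phi+\sum_{j=2}^k(v_j-v_j^\circ)\psi_j-\Psi_1(v)\chi_++\Psi_2(v)\chi_-$$

is a distribution function with mean zero and moments $v$.

The error at threshold $t$ is $\frac12[1-\Phi_v(t)+\Phi_{v'}(t-1)]$. On a fixed neighborhood of $t=\frac12$, this equals the normal error plus $\frac12(\Psi_1(v)+\Psi_2(v'))$. Outside that neighborhood, the normal error exceeds its minimum by a fixed amount. So $t=\frac12$ remains optimal when $v,v'$ are close to $v^\circ$. ∎

Both $E_3$ and $E_4$ have the form $\Psi_1+\Psi_2$. In the proof of Theorem 3, the points used for upper bounds have moments close to $v^\circ$ when $\omega$ is small, and the lower bounds hold everywhere. The reductions therefore also apply to minimizing the error function of Lemma 4 over discriminants whose moments lie in its domain.

## Footnotes

1. For grouped or banded data with coefficients and weights of moderate size, rounding and dynamic programming give accuracy $\varepsilon$ in time polynomial in $1/\varepsilon$. See (13) for results of this kind. Corollary 1 and Theorem 3 concern time polynomial in $\log(1/\varepsilon)$ and in the bit length of the data.

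2. Let $n_i$ be positive integers, and let $r$ be a rational point within $\frac14$ of $(\sqrt{n_i})_i$. The minimum of $\sum(x_i^3/(3n_i)-x_i)$ on $|x-r|\le\frac12$ is $-\frac23\sum\sqrt{n_i}$. An exact version of Theorem 2 with $m=2$, $b=1$ would thus compare sums of square roots with rational numbers in polynomial time, which is a long-standing problem.

3. Each monomial of $\omega G$ is a combination of cubes of linear forms in its own variables. For each term $c(\lambda\cdot a)^3$, take a vector $\lambda U$, where $U$ is a centered two-point variable with third moment $c$ and very small variance. Choose these variables independently. Add an independent normal vector whose covariance brings the total to the prescribed diagonal matrix. That covariance is positive definite and banded, so the resulting features have range of dependence 8. Under hypothesis 2 take normal features.

## References

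(1) L. K. Jones, "kth Order Solutions to the Problem of Finding Optimal Discriminant Functions," Technical Note 1980-4, Lincoln Laboratory, M.I.T. (1980).

(2) T. W. Anderson and R. R. Bahadur, "Classification into Two Multivariate Normal Distributions with Different Covariance Matrices," Ann. Math. Statist. 33 (1962), 420–431.

(3) A. I. Barvinok, "Feasibility Testing for Systems of Real Quadratic Equations," Discrete Comput. Geom. 10 (1993), 1–13.

(4) D. Grigoriev and D. V. Pasechnik, "Polynomial-Time Computing over Quadratic Maps I: Sampling in Real Algebraic Sets," Comput. Complexity 14 (2005), 20–52.

(5) D. Bienstock, "A Note on Polynomial Solvability of the CDT Problem," SIAM J. Optim. 26 (2016); arXiv:1406.6429.

(6) A. A. Ahmadi and J. Zhang, "Complexity Aspects of Local Minima and Related Notions," Adv. Math. 397 (2022); arXiv:2008.06148.

(7) Yu. Nesterov, "Random Walk in a Simplex and Quadratic Optimization over Convex Polytopes," CORE Discussion Paper (2003).

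(8) S. Basu, R. Pollack and M.-F. Roy, *Algorithms in Real Algebraic Geometry*, 2nd ed., Springer (2006), Chapters 11, 13 and 14.

(9) A. Vigneron, "Geometric Optimization and Sums of Algebraic Functions," ACM Trans. Algorithms 10 (2014).

(10) J. Renegar, "On the Worst-Case Arithmetic Complexity of Approximating Zeros of Polynomials," J. Complexity 3 (1987), 90–113.

(11) A. Del Pia and A. Khajavirad, "Treewidth and the Complexity of Box-Constrained Quadratic Programs," arXiv:2609.35595 (2026).

(12) D. A. Plaisted, "New NP-Hard and NP-Complete Polynomial and Integer Divisibility Problems," Theoret. Comput. Sci. 31 (1984), 125–138.

(13) D. Bienstock and G. Muñoz, "LP Formulations for Polynomial Optimization Problems," SIAM J. Optim. 28 (2018), 1121–1150.
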